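# Star-Free Languages and State Space Models: A Loop-Erasure Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

State space models (SSMs) with nonnegative gates can model a regular language at finite precision exactly when it is star-free (Sarrof, Veitsman and Hahn, 2024). Existing constructions obtain these models from the Krohn–Rhodes theorem or from the expressive completeness of temporal logic. We give a short proof that assumes neither. Each layer keeps a set containing the current automaton state, and the next layer shrinks this set by remembering which letter followed the last visit to each set. The reason this works is that loops can be erased. The same construction yields the needed direction of Schützenberger's theorem, so the whole proof is self-contained. It also shows that $n-1$ layers suffice for an automaton with $n$ states.

## 1 Introduction

SSMs such as Mamba (Gu and Dao, 2023) update their memory by an elementwise linear recurrence, usually with nonnegative gates. Which finite-state problems can such a recurrence solve? Sarrof et al. (2024, Theorem 4) gave the answer: the star-free ones.

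An SSM easily stores a value until it is overwritten. The difficulty is to show that this kind of memory suffices for every star-free language. Earlier work delegates that step to a structure theorem, whose own proof is the largest part of the argument.

Here we do the step directly, with one recurrence and one loop-erasure argument (Theorem 1). The result translates into an SSM layer by layer (Theorem 2). For the converse, one monotonicity lemma replaces a case analysis of growth rates (Theorem 3). Together these give the full characterization (Theorem 4). The proofs use only minimal automata and one-variable calculus.

## 2 Background

### 2.1 State Space Models

**SSM layers.** We use the model of Sarrof et al. (2024). A layer has an initial state $h_0\in\mathbb R^d$ and turns inputs $x_t\in\mathbb R^d$ into outputs $z_t\in\mathbb R^d$ by

$$
h_t=A(x_t)\circ h_{t-1}+B(x_t),\qquad
z_t=\big[\operatorname{Mix}_1(\operatorname{Norm}(\operatorname{Mix}_2(h_t,x_t)),x_t)\big]_p .
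$$

The product $\circ$ is elementwise. The gate $A$ and the increment $B$ are arbitrary smooth maps. The model is **nonnegative** if $A\ge0$ in every layer.

Each $\operatorname{Mix}_j$ is composed of affine maps, elementwise products and the logistic function, which covers GLU and SwiGLU. $\operatorname{Norm}$ divides a vector by the root mean square of its entries, with $\operatorname{Norm}(0)=0$.

**A full SSM.** The first layer reads letter embeddings, which we regard as the outputs of layer 0. Each later layer reads the outputs of the one below. An arbitrary function $\rho$ decodes the top output.

**Finite precision.** The rounding $[\cdot]_p$ applies to each entry a nondecreasing map $\mathbb R\to2^{-p}\mathbb Z$ that fixes $2^{-p}\mathbb Z$. The number $p$ is independent of the input, and integer parts are unrestricted. As in the proofs of Sarrof et al., the recurrence is evaluated exactly and precision is imposed on layer outputs. Appendix B treats the other conventions.

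### 2.2 Automata and Cascades

Automata are finite, deterministic and complete over an alphabet $\Sigma$. We write $qv$ for the state reached from $q$ on the word $v$, and $Xv=\{qv:q\in X\}$ for a set of states $X$.

- A language is **star-free** if it is built from $\emptyset$, $\{\epsilon\}$ and single letters by concatenation and Boolean operations.
- A function $f$ on words is **aperiodic** if $f(uv^mw)$ is eventually constant in $m$, for all words $u,v,w$ with $v\neq\epsilon$. A language is aperiodic if its indicator function is.
- An automaton is **counter-free** if $Xv=X$ implies that $v$ fixes every state of $X$.

A **register** over an automaton with state set $C$ has a finite value set $V$, an initial value, and a partial write rule $\omega:C\times\Sigma\rightharpoonup V$. When the automaton reads $a$ in state $c$, the register is overwritten by $\omega(c,a)$ if this is defined, and is otherwise unchanged.

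A **bank** is a finite family of registers over the same automaton. Attaching a bank gives a new automaton, whose state is the old state together with the register contents. A **cascade of depth $\ell$** is obtained from the one-state automaton by attaching $\ell$ banks in succession.

### 2.3 Prediction and Recognition

Following Sarrof et al., the words of a target language $L$ start with BOS, end with EOS, and contain these letters nowhere else. A word is **valid** if it is a prefix of a word of $L$.

An SSM **predictively models** $L$ if, after each nonempty valid word $w$, it outputs the set of letters $a$ for which $wa$ is valid. It **recognizes** $L$ if, after each nonempty word, it outputs whether that word is in $L$. In both cases a single model must work at all lengths.

## 3 Theoretical Results

### 3.1 Last Exits Suffice for Counter-Free State Tracking

**Theorem 1.** *For every counter-free automaton with $n$ states, there is a cascade of depth $n-1$ whose state after any word determines the state of the automaton after that word.*

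The proof is in Appendix A.1. Suppose we know a set $P_t$ containing the current state, with $P_{t-1}a_t\subseteq P_t$. Whenever this inclusion is strict, $P_{t-1}a_t$ is a smaller set of candidates. We only need to carry it through the following steps, at which equality holds.

During those steps, a loop from a set back to itself moves no state of that set, because the automaton is counter-free. We may therefore skip to the last visit to each set. Storing the letter read after that visit takes one register per set.

### 3.2 One SSM Layer Implements One Bank

**Theorem 2.** *For every cascade of depth $\ell$ and every $p\ge4$, there is a nonnegative SSM with $\ell$ layers whose top output determines the state of the cascade. Its hidden entries lie in $[-2,2]$.*

The proof is in Appendix A.2. A bit is stored as the sign of a coordinate with a strictly positive gate. The difference $h_t-B(x_t)=A(x_t)\circ h_{t-1}$ then shows the previous bit, which is what the next bank needs. No separate delay layer is required.

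### 3.3 Nonnegative Gates Rule Out Modular Counting

**Theorem 3.** *For every nonnegative finite-precision SSM, the map from a word to the final output of any given layer is aperiodic.*

The proof is in Appendix A.3. On $uv^mw$, each unrounded output is a bounded, eventually monotone function of $m$. Its rounding is therefore eventually constant.

### 3.4 The Regular Languages of Nonnegative SSMs

**Theorem 4.** *For a regular language $L$, the following are equivalent:*

1. *Some nonnegative SSM predictively models $L$ at all lengths, at finite precision.*
2. *$L$ is star-free.*

*The same holds for recognition. If $L$ is star-free and its minimal automaton has $n$ states, then $n-1$ layers of width $O(n2^n\log|\Sigma|)$ suffice, with bounded activations and $p=4$.*

The equivalence is the theorem of Sarrof et al.; the bounds come from our construction. The proof is in Appendix A.4. It uses Theorem 1 twice, once to build an SSM and once to build a star-free expression.

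## 4 Discussion

**Related work.** Sarrof et al. (2024) invoke the theorems of Krohn and Rhodes (1965), Schützenberger (1965), and McNaughton and Papert (1971). Alsmann et al. (2026) translate past temporal logic into SSMs, and reach all star-free languages through the expressive completeness of that logic (Kamp, 1968). Nowak et al. (2026) work with wreath products and Krohn–Rhodes theory, and emphasize the role of the arithmetic. Grazzi et al. (2025) extend the parity obstruction beyond diagonal gates.

The shortest proofs we know of the underlying structure theorems split words at a chosen letter and recurse twice. Wilke (1999) inducts on both states and alphabet, passing to an auxiliary automaton over a new alphabet. Diekert et al. (2012) recurse on a submonoid and a local divisor.

Closest to Theorem 1 is the method of Zeiger (1967), developed into the holonomy decomposition by Eilenberg (1976). The idea of refining a set of candidate states comes from there; see also Kern (2016), who excludes one state at a time using permutation-reset automata. The holonomy method orders subsets by reachability, groups them into classes, and chooses representatives and coordinate maps. Loop erasure removes all of these steps. What remains is a single induction in which the automaton and alphabet never change.

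Recovering a loop-erased path from last exits is familiar from Wilson's (1996) spanning-tree algorithm. We are not aware of an earlier use for cascade decomposition. The gate value $1/4$ and the layerwise induction on $uv^mw$ are taken from Sarrof et al. Lemma 6 is due to Hardy (1910), Lemma 7 is standard, and Lemma 8 follows Meyer (1969). We include their short proofs.

**Take-aways.** *First*, the characterization can be proved without semigroup theory. *Second*, the memory needed is explicit: one letter for each set of states and one pair of sets, per layer. *Third*, linear depth in the number of states always suffices.

**Limitations.** The width is exponential in $n$. Like the original construction, ours uses the freedom to make $A$, $B$ and $\rho$ arbitrary finite lookup tables. We make no claim about learning.

## 5 Conclusion

In a counter-free automaton, a word that returns a set of states to itself can be erased without affecting any of those states. Together with eventual monotonicity, this fact gives a self-contained proof that the regular languages modeled by nonnegative SSMs are exactly the star-free ones.

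## A Formal Definitions and Proofs

### A.1 Loop Erasure

Fix a counter-free automaton with state set $Q$ and initial state $q_0$. A cascade **$k$-tracks** it if the states of the cascade can be labeled by subsets of $Q$ so that, on every input $a_1a_2\cdots$, the successive labels satisfy

$$
q_0\in P_0,\qquad P_{t-1}a_t\subseteq P_t,\qquad |P_t|\le k .
$$

In particular, $P_t$ contains the true state $q_0a_1\cdots a_t$.

**Lemma 5.** *If a cascade $k$-tracks the automaton and $k\ge2$, then attaching one bank gives a cascade that $(k-1)$-tracks it.*

*Proof.* Call a time $t\ge1$ *strict* if $P_{t-1}a_t\ne P_t$. Define

$$
P'_0=\{q_0\},\qquad
P'_t=\begin{cases}P_{t-1}a_t&\text{if $t$ is strict,}\\ P'_{t-1}a_t&\text{otherwise.}\end{cases}
$$

By induction $P'_t\subseteq P_t$, and hence $P'_{t-1}a_t\subseteq P'_t$. At a strict time $|P'_t|<|P_t|\le k$, and at other times $|P'_t|\le|P'_{t-1}|$. So $|P'_t|\le k-1$ throughout.

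It remains to make $P'_t$ a function of the cascade's state. Attach the following registers:

- $R$ starts as $(P_0,\{q_0\})$ and is overwritten by $(P_t,P_{t-1}a_t)$ at each strict time $t$.
- For each $X\subseteq Q$, $R_X$ starts with any letter and is overwritten by $a_t$ whenever $P_{t-1}=X$.

These are legal write rules, since $P_{t-1}$ and $P_t$ are determined by $a_t$ and the old cascade's state at time $t-1$.

Fix $t$, and let $s\le t$ be the last strict time, or $0$ if there is none. At time $t$, the register $R$ holds $(P_s,P'_s)$. For $s\le i\le j\le t$, the word $v=a_{i+1}\cdots a_j$ satisfies $P_iv=P_j$ and $P'_iv=P'_j$. If $P_i=P_j$, then $v$ fixes $P_i$ pointwise by counter-freeness. As $P'_i\subseteq P_i$, we obtain

$$
P_i=P_j\ \Longrightarrow\ P'_i=P'_j\qquad(s\le i\le j\le t).\tag{$*$}
$$

Consider this procedure, which uses only $P_t$ and the register contents at time $t$:

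> Start with the pair $(X,Y)$ stored in $R$. While $X\ne P_t$, replace $(X,Y)$ by $(Xa,Ya)$, where $a$ is the letter stored in $R_X$. Return $Y$.

We claim that the pair is always $(P_i,P'_i)$ for some $i\in[s,t]$, and that $i$ increases in each round. Initially $i=s$. If $X=P_i\ne P_t$, let $j\in[i,t-1]$ be the last time up to $t$ with $P_j=X$. Then $R_X$ holds $a_{j+1}$, and $Y=P'_j$ by $(*)$. Since $j+1$ is not strict, the next pair is $(P_{j+1},P'_{j+1})$, proving the claim.

The procedure therefore stops, with $X=P_t$. By $(*)$ it returns $P'_t$. ∎

**Proof of Theorem 1.** The one-state cascade labeled $Q$ $n$-tracks the automaton. Apply Lemma 5 $n-1$ times. The resulting label is the singleton containing the true state. ∎

### A.2 Implementing a Bank

**Proof of Theorem 2.** Write $c_t$ for the state of the cascade at time $t$. We show by induction on depth that the top output at time $t\ge1$ can be made to range over a finite set and to determine $(c_{t-1},a_t)$, and hence $c_t$. All layers are padded with zero coordinates to a common width. At depth 0, distinct letter embeddings suffice.

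Suppose $x_t$ has these properties, and attach a bank. We may prescribe $A(x_t)\ge0$ and $B(x_t)$ as any functions of $(c_{t-1},a_t)$. Indeed, bump functions with disjoint supports extend finitely many values smoothly and preserve nonnegativity.

Encode the register values by bits $\pm1$. The new layer has three kinds of coordinates.

1. Each register bit has a *memory* coordinate, starting at the initial value of the bit. It uses $(A,B)=(1/4,b)$ when $b$ is written, and $(A,B)=(1,0)$ when nothing is written.
2. Each memory coordinate has a *companion*, with gate $0$ and the same increment.
3. Further coordinates have gate $0$ and increments that spell $(c_{t-1},a_t)$ in bits $\pm1$.

By induction on $t$, a memory coordinate has the sign of its bit and magnitude in $[1/2,2]$, since a write puts it within $1/2$ of $b$.

Let $\operatorname{Mix}_2$ subtract each companion from its memory coordinate. The difference is $Ah_{t-1}$, which has the sign of the bit at time $t-1$ and magnitude in $[1/8,2]$. Let $\operatorname{Mix}_1$ return its first argument.

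All entries have magnitude at most 2, so $\operatorname{Norm}$ divides by at most 2. The differences and the coordinates of the third kind thus keep magnitude at least $1/16$, and their signs survive rounding. These signs give the registers at time $t-1$, the state $c_{t-1}$ and the letter $a_t$, as required. The outputs are bounded and rounded, so they range over a finite set. ∎

### A.3 Eventual Monotonicity

Call a function of a large real variable $m$ **elementary** if it is built from $m$ and real constants by arithmetic operations, exponentials and square roots. Denominators must be eventually nonzero and radicands eventually positive. A function has **eventual sign** if it is eventually positive, eventually negative or eventually zero.

**Lemma 6** (Hardy). *Every elementary function has eventual sign and is eventually monotone.*

*Proof.* Identify smooth functions that agree for large $m$. A *Hardy field* is a field of such functions closed under differentiation; the rational functions are an example. A nonzero element is invertible, so it has no large zeros and has eventual sign. Applying this to derivatives shows that every element is eventually monotone.

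It suffices to show that a Hardy field $H$ extends to one containing any given $y>0$ with $y'/y\in H$. This covers $y=e^f$ and $y=\sqrt f$ for $f\in H$.

The finite sums $g=\sum_{i\in\mathbb Z}f_iy^i$ with $f_i\in H$ form a ring. It is closed under differentiation, because

$$
(f_iy^i)'=(f_i'+if_i\,y'/y)\,y^i .
$$

Each such $g$ has eventual sign, by induction on the number of nonzero terms. The empty sum is zero. Otherwise, divide by one term, which is eventually positive or eventually negative, so that this term becomes $1$. Now $g'$ has fewer terms and so has eventual sign. Thus $g$ is eventually monotone and has eventual sign too.

The nonzero elements of the ring therefore have no large zeros, and its quotients form a Hardy field. ∎

**Proof of Theorem 3.** We induct on the layer. At layer 0 the claim holds because the last letter of $uv^mw$ is the same for all $m\ge1$.

For the next layer, fix $u,v,w$. Apply the induction hypothesis with each prefix of $v$ or $w$ in place of $w$. For large $m$, the layer's input at the end of $uv^m$, and its inputs along a following $v$ or $w$, are then independent of $m$.

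Let $g_m$ be the layer's state after $uv^m$. Composing the updates along $v$ gives, for large $m$,

$$
g_{m+1}=\alpha\circ g_m+\beta
$$

with fixed vectors $\alpha,\beta$. Here $\alpha\ge0$, being a product of gates. So coordinate $i$ of $g_m$ is eventually constant if $\alpha_i=0$, affine in $m$ if $\alpha_i=1$, and affine in $e^{m\log\alpha_i}$ otherwise. In each case it is elementary.

The state after $uv^mw$ is a fixed affine function of $g_m$, and the final input is fixed. The Mix maps preserve elementary functions. So does $\operatorname{Norm}$, since by Lemma 6 the squared length of its argument is eventually zero or eventually positive.

Each unrounded output coordinate is therefore eventually monotone in $m$. It is also bounded, because $\operatorname{Norm}$ is bounded and $\operatorname{Mix}_1$ is continuous. After rounding it is eventually monotone with finitely many values, hence eventually constant. ∎

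### A.4 Proof of Theorem 4

**Lemma 7.** *Star-free languages are aperiodic. The minimal automaton of an aperiodic regular language is counter-free.*

*Proof.* By induction on a star-free expression for $L$, we find $N$ such that $uv^mw\in L\iff uv^{m+1}w\in L$ for all $u,v,w$ and all $m\ge N$. Take $N=2$ for the basic languages and the maximum for Boolean combinations.

For $L_1L_2$, take $N=N_1+N_2+1$. Cutting $uv^mw$ into two parts splits at most one copy of $v$. So for some $i$, part $i$ contains at least $N_i$ consecutive copies, and one more can be inserted there. Likewise, cutting $uv^{m+1}w$ leaves at least $N_i+1$ copies in some part $i$, and one can be deleted there.

For the second claim, suppose $Xv=X$ and $qv\ne q$ for some $q\in X$. As $v$ permutes $X$, we have $qv^r=q$ for some $r\ge1$. By minimality, some word $u$ reaches $q$ and some word $w$ distinguishes $q$ from $qv$. For every $j$, exactly one of $uv^{jr}w$ and $uv^{jr+1}w$ is then in the language, so it is not aperiodic. ∎

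**Lemma 8.** *In a cascade, the set $K_{c,c'}$ of words leading from state $c$ to state $c'$ is star-free.*

*Proof.* For the one-state automaton this set is $\Sigma^*$, the complement of $\emptyset$. Attach registers one at a time, and let $\omega$ be the write rule of the next one. The words leading from $c$ to $c'$ without a write form the star-free set

$$
N_{c,c'}=K_{c,c'}\setminus\bigcup_{(e,a)\in\operatorname{dom}\omega}K_{c,e}\,a\,\Sigma^* .
$$

Split every other word at its last write. The words leading from $(c,r)$ to $(c',r')$ are those in

$$
\bigcup_{(e,a):\ \omega(e,a)=r'}K_{c,e}\,a\,N_{ea,c'},
$$

together with $N_{c,c'}$ when $r=r'$. ∎

**Proof of Theorem 4.** *(2) ⇒ (1).* By Lemma 7, the minimal automaton of $L$ is counter-free. Theorems 1 and 2 give a nonnegative SSM with $n-1$ layers whose output determines the automaton's state $q$. Let $\rho$ return the letters $a$ such that an accepting state is reachable from $qa$. For recognition, let it return whether $q$ is accepting. Each bank holds $2n+2^n\lceil\log_2|\Sigma|\rceil$ bits, which gives the width bound.

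*(1) ⇒ (2).* We first show that $L$ is aperiodic. For recognition this is immediate from Theorem 3.

For prediction, suppose it fails. Then there are $u,v,w$ and arbitrarily large $m$ with $uv^{m+1}w\in L$ and $uv^mw\notin L$. By Theorem 3, we can take such an $m\ge1$ for which the predictions after $uv^mw'$ and $uv^{m+1}w'$ agree for every prefix $w'$ of $w$.

The word $uv^m$ is valid, as is every $uv^{m+1}w'$. Whenever $uv^mw'$ is valid, both predictions are correct, so it stays valid when the next letter of $w$ is appended. Hence $uv^mw$ is valid. It ends in EOS, as $uv^{m+1}w$ does, so it lies in $L$. This is a contradiction.

Thus $L$ is aperiodic, and by Lemma 7 its minimal automaton is counter-free. By Theorem 1, $L$ is a finite union of sets $K_{c_0,c}$ of a cascade. By Lemma 8 it is star-free. ∎

## B Finite Precision Assumption

**Finitely many values.** Sarrof et al. also consider bounding both the integer and the fractional bits. The equivalence holds in that setting too, with monotone rounding and saturation after every operation.

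In Theorem 3, each coordinate of $g_{m+1}$ is then a fixed nondecreasing function of the same coordinate of $g_m$, for large $m$. Its orbit is monotone in a finite set, so it is eventually constant, and Lemma 6 is not needed. Alsmann et al. (2026) use this argument for a repeated letter.

In Theorem 2, the rounded product $Ah_{t-1}$ obeys the same bounds as before, and additions are exact. The construction therefore works once there are enough bits to evaluate $\operatorname{Norm}$ without overflow or a vanishing denominator.

**Unbounded states rounded at every step.** Under this convention the equivalence is false, which is why Section 2.1 specifies where rounding occurs. Consider the language of words $\mathrm{BOS}\,a^m\,b\,r\,\mathrm{EOS}$, where $r\in\{0,1\}$ is the parity of $m$. It is regular and not aperiodic.

Let two coordinates start at $0$ and increase by $2^{-p}$ on each $a$. On $b$, give them gates $1/2$ and $1$ and no increment. After rounding, the second coordinate minus twice the first is zero exactly when $m$ is even. Let $\operatorname{Mix}_2$ keep only this difference, and let $\operatorname{Mix}_1$ pass on its normalization together with the current letter. Then $\rho$ can predict every next letter.
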